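\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\Bh}{\mathrm{B}}
\newcommand{\Mid}{\,\Vert\,}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\rj}{\rho_{\mathrm{j}}}
\newcommand{\Px}{P_{\mathrm{x}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\begin{document}
\sloppy
\title{A Correspondence Between Learning to Reject and Bounded $f$-Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Learning to Reject and Bounded $f$-Divergences}
\institute{}
\maketitle

\begin{abstract}
A rejector can be built by reweighting the joint distribution of inputs and labels in favor of a fixed model, and then abstaining on the inputs that lose the most weight.
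Soen showed that, for a relative log-loss and Kullback-Leibler regularization, this rejector thresholds a skewed Bhattacharyya divergence.
We extend this to a complete classification over all lower semicontinuous regularizers that obey data processing, given at least three labels.
A divergence obeying data processing can be thresholded in this way if and only if it is a strictly increasing function of a bounded $f$-divergence.
Thus total variation and Jensen-Shannon arise, from explicit regularizers, while no such regularizer gives Chow's Rule.
We also find every regularizer for which Soen's conclusion holds, and prove that a regularizer which thresholds any divergence at two different regularization strengths must be one of them.
\end{abstract}

\section{Introduction}

In learning to reject, a classifier may decline an input and pass it on to a more reliable decision maker~\cite{chow,cdm}.
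Let $\cX$ be a set of inputs, let $\cY=[L]$ be the labels, and write $\triangle(\Omega)$ for the distributions on a set $\Omega$.
The data follow $P(x,y)=\Px(x)\,\pi^\star_y(x)$, where $\pi^\star(x)\in\triangle(\cY)$ is the Bayes posterior.
A fixed model $h$ supplies the estimate $\pi(x)\in\triangle(\cY)$ through a softmax.
For a loss $\ell$ and a cost $c\ge0$, the classical problem is to choose $r\colon\cX\to\{0,1\}$, with $r(x)=1$ meaning rejection, so as to minimize
\begin{equation}\label{eq:obj}
  \E_P\big[(1-r(X))\,\ell(Y,h(X))\big]+c\cdot P[r(X)=1].
\end{equation}
Its solution is \emph{Chow's Rule}~\cite{chow}: reject when the conditional risk is at least $c$.

Soen, Husain, Schulz and Nguyen~\cite{shsn} derive rejectors from an \emph{ideal distribution} on $\cX$, which trades the loss of $h$ against distance from the data.
Soen~\cite{soen} lets the labels be reweighted too.
Given a dissimilarity $D$ and a strength $\lambda>0$, the \emph{joint ideal distribution} solves
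\begin{equation}\label{eq:joint}
  \min_{Q\in\triangle(\cX\times\cY)}\quad \E_Q[\ell(Y,h(X))]+\lambda\cdot D(Q\Mid P).
\end{equation}
With $\llbracket\cdot\rrbracket$ the indicator of a statement, its density ratio and rejector are
\begin{equation}\label{eq:rej}
  \rj(x)=\frac{\sum_y Q(x,y)}{\Px(x)},\qquad
  r_{\mathrm j}(x;\tau)=\llbracket\rj(x)\le\tau\rrbracket .
\end{equation}
The main theorem of~\cite{soen} takes $D$ to be the Kullback-Leibler (KL) divergence and $\ell$ to be the log-loss relative to $\pi^\star$.
It states that $r_{\mathrm j}$ then thresholds a skewed Bhattacharyya divergence between $\pi^\star(x)$ and $\pi(x)$.

Ideal distributions have also been computed when $D$ is any $f$-divergence, in the marginal case~\cite{shsn} and, in work on learning to defer, in the joint case~\cite{stjn}.
These formulas contain a Lagrange multiplier that depends on all of $P$, and~\cite{stjn} notes that only for KL is it a multiplicative constant.
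They therefore do not say when the joint rejector thresholds a fixed divergence, or which divergences can appear.

In this paper, we answer both questions for the loss of~\cite{soen} and $L\ge3$.
The dissimilarity need only be lower semicontinuous and obey data processing; it is not assumed to be separable, smooth or convex.
Our main result, Theorem~\ref{thm:main}, has three parts.
First, among divergences that obey data processing, the joint rejectors threshold exactly the \emph{bounded $f$-divergences}, up to a change of threshold.
In particular, Chow's Rule is never obtained.
Second, if one dissimilarity gives a divergence rejector at two values of $\lambda$, then it belongs to an explicit family containing KL, and the divergences are skewed Bhattacharyya.
Third, if the dissimilarity is itself an $f$-divergence, one value of $\lambda$ already forces Bhattacharyya.
The new rejectors thus lie outside the families studied in~\cite{soen,shsn,stjn}.

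\section{The Bhattacharyya Rejector and Realizability}

Let $\triangle^\circ(\Omega)$ be the distributions of full support on a finite set $\Omega$.
A \emph{task} consists of a finite $\cX$, a distribution $P\in\triangle^\circ(\cX\times\cY)$, and estimates $\pi(x)\in\triangle^\circ(\cY)$.
Throughout, $\ell$ is the modified log-loss of~\cite{soen},
\begin{equation}\label{eq:loss}
  \tilde\ell_{\log}(y,h(x))=-\log t(x,y),\qquad t(x,y)=\frac{\pi_y(x)}{\pi^\star_y(x)} .
\end{equation}
Full support is what makes this loss finite.
Its conditional risk is $\KL(\pi^\star(x)\Mid\pi(x))$, so Chow's Rule thresholds the KL divergence.
For $p,q\in\triangle^\circ(\cY)$, put $\BC_\beta(p\Mid q)=\sum_y p_y^\beta q_y^{1-\beta}$.
The skewed Bhattacharyya divergences~\cite{bhatta} are $\Bh_\beta=-\log\BC_\beta$ for $\beta\in(0,1)$.

\begin{theorem}[{\cite[Theorem 5]{soen}}]\label{thm:soen}
For $D=\KL$ and $\lambda>1$, we have $\rj(x)=\BC_{1-1/\lambda}(\pi^\star(x)\Mid\pi(x))/Z$, with $Z=\E_P[t^{1/\lambda}]$.
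Hence $r_{\mathrm j}(x;\tau)=\llbracket \Bh_{1-1/\lambda}(\pi^\star(x)\Mid\pi(x))\ge-\log(Z\tau)\rrbracket$.
\end{theorem}

Problem~\eqref{eq:joint} couples all of the inputs.
Yet in Theorem~\ref{thm:soen} the order in which two inputs are rejected depends only on their own class-probabilities.
The next two definitions let us ask when this happens in general.

\begin{definition}\label{def:diss}
A \emph{monotone dissimilarity} assigns a value $D(Q\Mid P)\in[0,\infty]$ to every finite $\Omega$, $Q\in\triangle(\Omega)$ and $P\in\triangle^\circ(\Omega)$.
It is lower semicontinuous in $Q$, has $D(P\Mid P)=0$, and obeys \emph{data processing}: $D(QK\Mid PK)\le D(Q\Mid P)$ for every Markov kernel $K$ between finite sets such that $PK$ has full support.
\end{definition}

This is the finite version of Lacker's notion of divergence~\cite{lacker}, without convexity.
It includes the R\'enyi divergences of positive order.
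It also includes the $f$-divergences~\cite{csiszar}, which are $\E_P[\varphi(Q/P)]$ for a convex lower semicontinuous $\varphi$ with $\varphi(1)=0$.

\begin{definition}\label{def:real}
A \emph{divergence} is any function $S\colon\triangle^\circ(\cY)^2\to[0,\infty)$ that vanishes on the diagonal and is not identically zero.
Two divergences are \emph{equivalent} if one is a strictly increasing function of the other.
For a monotone dissimilarity $D$ and $\lambda>0$, we say that $(D,\lambda)$ \emph{realizes} $S$ if, on every task, \eqref{eq:joint} has a unique solution and, for all $x,x'\in\cX$,
\begin{equation}
  \rj(x)\le\rj(x')\iff S(\pi^\star(x)\Mid\pi(x))\ge S(\pi^\star(x')\Mid\pi(x')).
\end{equation}
\end{definition}

In other words, varying $\tau$ in~\eqref{eq:rej} gives the same rejectors as varying $\kappa$ in $\llbracket S(\pi^\star(x)\Mid\pi(x))\ge\kappa\rrbracket$.
The conversion from $\tau$ to $\kappa$ may depend on the task, as it does through $Z$ above.
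Theorem~\ref{thm:soen} says that $(\KL,\lambda)$ realizes $\Bh_{1-1/\lambda}$ for each $\lambda>1$.

\begin{remark}
Some restriction on $D$ is needed.
If $D$ could be set to $\infty$ whenever $Q$ changes the conditional distribution of labels, then~\eqref{eq:joint} would just be the marginal problem.
Data processing excludes this, since it makes $D$ invariant under all permutations of $\cX\times\cY$.
\end{remark}

\section{Rejection through Monotone Dissimilarities}

We construct two families of dissimilarities.
The first replaces the power $t^{1/\lambda}$ in Theorem~\ref{thm:soen} by a much more general function.

\begin{definition}\label{def:profile}
A \emph{profile} is a continuous, nondecreasing, non-affine function $g\colon(0,\infty)\to[0,\infty)$ such that $g(1)=1$ and, for some $m\in[0,1]$, $g(t)\le1-m+mt$ for all $t$.
Its divergence is
\begin{equation}
  S_g(p\Mid q)=1-\sum_y p_y\,g(q_y/p_y)\in[0,1].
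\end{equation}
\end{definition}

Given a profile, define the convex function $\Gamma(s)=\int_0^s g(e^u)\,du$ and its conjugate $\Gamma^*(z)=\sup_s\{zs-\Gamma(s)\}$.
Let
\begin{equation}\label{eq:Dg}
  D_g(Q\Mid P)=\inf\Big\{\E_P[\Gamma^*(R/P)]+\theta\,\KL(M\Mid P)\;:\;Q=R+\theta M\Big\},
\end{equation}
where $R$ is a nonnegative measure, $\theta\in[0,1]$, and $M$ is a distribution.
This is an infimal convolution, a device used to build other divergences in, e.g.,~\cite{birrell}.

\begin{theorem}\label{thm:profile}
For every profile $g$, $D_g$ is a monotone dissimilarity.
When $\lambda D=D_g$, the unique joint ideal distribution is $Q=(g(t)+\theta t)\cdot P$ with $\theta=1-\E_P[g(t)]$, and
\begin{equation}
  \rj(x)=1+\theta-S_g(\pi^\star(x)\Mid\pi(x)).
\end{equation}
In particular, $(D_g/\lambda,\lambda)$ realizes $S_g$.
\end{theorem}

The construction works because $tP=\Px\cdot\pi$ is the model's own joint distribution.
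The KL term lets $Q$ place spare mass on $tP$ at no net cost, which removes the Lagrange multiplier.
As $tP$ and $P$ have the same input marginal, this mass only shifts $\rj$ by a constant.

\begin{example}
For $g(t)=\min\{1,t\}$, the divergence $S_g$ is the total variation $\TV(p,q)=\frac12\sum_y|p_y-q_y|$.
The ideal distribution is $\min\{P,tP\}+\TV(P,tP)\cdot tP$.
For $g(t)=\frac12\log_2(1+t)+\frac t2\log_2(1+1/t)$, we get the Jensen-Shannon divergence in bits.
\end{example}

The dissimilarity in Theorem~\ref{thm:profile} is tuned to one value of $\lambda$.
The second family works on a half-line of values, as KL does.
Call $H\colon[0,\infty)\to[0,\infty)$ a \emph{weighting} if it is continuous and convex, $H(0)=0$, and it is differentiable on $(0,\infty)$ with $0<H'\le1$.
For $\sigma>0$ and $H^*(\theta)=\sup_{z\ge0}\{\theta z-H(z)\}$, let
\begin{equation}\label{eq:DH}
  D_{\sigma,H}(Q\Mid P)=\inf\Big\{H^*(\theta)+\frac\theta\sigma\,\KL(M\Mid P)\;:\;Q=(1-\theta)P+\theta M\Big\},
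\end{equation}
with $\theta$ and $M$ as before.
The conjugate of $D_{\sigma,H}$ is a mean plus $H$ of a measure of spread; see~\eqref{eq:PsiH}.
Han, Wang and Wu~\cite{hww} study functionals of this shape, and their duals, for positively homogeneous measures of spread.

\begin{theorem}\label{thm:weighting}
For every $\sigma>0$ and weighting $H$, $D_{\sigma,H}$ is a monotone dissimilarity.
For $D=D_{\sigma,H}$, every $\lambda>0$ and every task, the joint ideal distribution is unique, and for some $\theta\in(0,1]$,
\begin{equation}\label{eq:rhoH}
  \rj(x)=1-\theta+\theta\cdot\frac{\BC_{1-\sigma/\lambda}(\pi^\star(x)\Mid\pi(x))}{\E_P[t^{\sigma/\lambda}]} .
\end{equation}
Thus $(D_{\sigma,H},\lambda)$ realizes $\Bh_{1-\sigma/\lambda}$ if $\lambda>\sigma$, and no divergence if $\lambda\le\sigma$.
\end{theorem}

For $\sigma=1$ and $H(z)=z$, convexity of KL gives $D_{\sigma,H}=\KL$.
One can then take $\theta=1$, which is Theorem~\ref{thm:soen}.

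\section{Characterization of the Realizable Divergences}

Our main result is that the two constructions are exhaustive.

\begin{theorem}\label{thm:main}
Fix $L\ge3$.
\begin{enumerate}
\item[(i)] A divergence is realized by some $(D,\lambda)$ if and only if it is equivalent to $S_g$ for a profile $g$.
A divergence that obeys data processing is realized if and only if it is equivalent to a bounded $f$-divergence.
\item[(ii)] For a monotone dissimilarity $D$, the following are equivalent:
\begin{enumerate}
\item[(a)] there are $\lambda_1\ne\lambda_2$ such that each $(D,\lambda_i)$ realizes some divergence;
\item[(b)] $D=D_{\sigma,H}$ for some $\sigma>0$ and weighting $H$;
\item[(c)] for some $\sigma>0$, $(D,\lambda)$ realizes $\Bh_{1-\sigma/\lambda}$ for all $\lambda>\sigma$ and no divergence for $\lambda\le\sigma$.
\end{enumerate}
\item[(iii)] If $D$ is an $f$-divergence and $(D,\lambda)$ realizes $S$, then $S$ is equivalent to $\Bh_\beta$ for some $\beta\in(0,1)$.
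\end{enumerate}
\end{theorem}

For a given $D$, the set of strengths that produce a divergence rejector is therefore empty, a single point, or an open half-line.
On a half-line, the rejectors are those of Theorem~\ref{thm:soen} after rescaling $\lambda$.
All other realizable divergences occur only at a single point, so the tuning in Theorem~\ref{thm:profile} cannot be avoided.
No continuity or separability of $S$ is assumed in the theorem.

The proof of (i) starts from the fact that data processing makes $Q/P$ a function of $t$.
This function varies with the task, but all of its versions must order inputs in the same way.
As in the uniqueness of expected utility~\cite{vnm}, this leaves only one function, up to scaling and affine terms.
Positivity and monotonicity of $Q/P$ then give boundedness.
For (ii) and (iii), we show that the function, viewed in the variable $\log t$, lies in a finite-dimensional translation invariant space.
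Deriving exponentials from translation invariance goes back to the theory of means~\cite{nagumo}.
A related rigidity result is that KL is the only divergence with a chain rule, up to scale~\cite{ks,lacker}.
Our hypothesis involves only the order of rejection, and it admits the larger family~\eqref{eq:DH}.

It is shown in~\cite[Lemma 2]{soen} that the Bhattacharyya rejector is less aggressive than Chow's Rule at a suitable cost.
By Theorem~\ref{thm:main}, this extends to every realizable divergence, and the comparison never reverses.

\begin{corollary}\label{cor:chow}
Let $L\ge3$, let $g$ be a profile, and let $\kappa>0$.
There is a $c>0$ such that
\begin{equation}
  \llbracket S_g(p\Mid q)\ge\kappa\rrbracket\le\llbracket\KL(p\Mid q)\ge c\rrbracket\quad\text{for all }p,q,
\end{equation}
and $c=2\kappa^2$ works when $g$ is concave.
The opposite inequality fails for every $c$.
Consequently, no $(D,\lambda)$ realizes the KL divergence.
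\end{corollary}

Marginal ideal distributions do recover Chow's Rule~\cite[Theorem 4.2]{shsn}.
Corollary~\ref{cor:chow} shows that no choice of monotone dissimilarity restores this property, on all tasks, in the joint setting.

\begin{remark}
Restricting to finite $\cX$ only weakens the hypotheses of the necessity statements.
In the other direction, the calculations for Theorems~\ref{thm:profile} and~\ref{thm:weighting} show that the stated distributions remain optimal on any measurable $\cX$ when the loss is bounded.
Those two theorems also hold for $L=2$.
Our necessity proofs use three labels, and we leave their binary case open.
\end{remark}

\begin{thebibliography}{99}
\bibitem{ak} Anselone, P.M., Korevaar, J.: Translation invariant subspaces of finite dimension. Proc. Amer. Math. Soc. \textbf{15}, 747--752 (1964)
\bibitem{bhatta} Bhattacharyya, A.: On a measure of divergence between two statistical populations defined by their probability distributions. Bull. Calcutta Math. Soc. \textbf{35}, 99--109 (1943)
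\bibitem{birrell} Birrell, J., Dupuis, P., Katsoulakis, M.A., Pantazis, Y., Rey-Bellet, L.: $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. arXiv:2011.05953 (2020)
\bibitem{chow} Chow, C.K.: On optimum recognition error and reject tradeoff. IEEE Trans. Inf. Theory \textbf{16}(1), 41--46 (1970)
\bibitem{cdm} Cortes, C., DeSalvo, G., Mohri, M.: Learning with rejection. In: Algorithmic Learning Theory (2016)
\bibitem{csiszar} Csisz\'ar, I.: Information-type measures of difference of probability distributions and indirect observations. Studia Sci. Math. Hungar. \textbf{2}, 299--318 (1967)
\bibitem{hww} Han, X., Wang, R., Wu, Q.: Monotonic mean-deviation risk measures. arXiv:2312.01034 (2023)
\bibitem{ks} Kupper, M., Schachermayer, W.: Representation results for law invariant time consistent functions. Math. Financ. Econ. \textbf{2}, 189--210 (2009)
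\bibitem{lacker} Lacker, D.: Law invariant risk measures and information divergences. arXiv:1510.07030 (2015)
\bibitem{nagumo} Nagumo, M.: \"Uber eine Klasse der Mittelwerte. Japan. J. Math. \textbf{7}, 71--79 (1930)
\bibitem{vnm} von Neumann, J., Morgenstern, O.: Theory of Games and Economic Behavior, 2nd edn. Princeton University Press (1947)
\bibitem{rock} Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
\bibitem{soen} Soen, A.: A connection between learning to reject and Bhattacharyya divergences. arXiv:2505.05273 (2025)
\bibitem{shsn} Soen, A., Husain, H., Schulz, P., Nguyen, V.: Rejection via learning density ratios. arXiv:2405.18686 (2024)
\bibitem{stjn} Soen, A., Thobaben, R., Jald\'en, J., Nock, R.: Density-ratio losses for post-hoc learning to defer. arXiv:2605.19557 (2026)
\end{thebibliography}

\newpage
\section*{Appendix}
\appendix

A \emph{problem} is a triple $(\Omega,P,v)$ with $\Omega$ finite, $P\in\triangle^\circ(\Omega)$ and $v\in\R^\Omega$.
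For a monotone dissimilarity $D$, its value is
\begin{equation}\label{eq:Psi}
  \Psi_P(v)=\max_{Q\in\triangle(\Omega)}\big\{\E_Q[v]-D(Q\Mid P)\big\}.
\end{equation}
The maximum is attained by lower semicontinuity.
The function $\Psi_P$ is convex and satisfies $\E_P[v]\le\Psi_P(v)\le\max v$.
Adding a constant to $v$ adds it to $\Psi_P(v)$ and leaves the maximizers unchanged.
Solving~\eqref{eq:joint} is the case $\Omega=\cX\times\cY$ and $v=\lambda^{-1}\log t$.
We write $C_\lambda(v)=\lambda^{-1}\log\E_P[e^{\lambda v}]$.

\section{Proof of Theorem~\ref{thm:profile}}\label{app:profile}

\begin{proof}
Since $\Gamma(0)=0$ and $\Gamma'(0)=1$, we have $\Gamma^*\ge0$ and $\Gamma^*(1)=0$.
So $D_g\ge0$ and $D_g(P\Mid P)=0$.
The triples $(R,\theta,M)$ for which $R+\theta M$ has mass one form a compact set, and the cost in~\eqref{eq:Dg} is lower semicontinuous on it.
Hence the infimum is attained and is lower semicontinuous in $Q$.
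A kernel $K$ turns a decomposition of $Q$ into $QK=RK+\theta MK$.
By Jensen's inequality, neither term of the cost increases when $R,M,P$ are replaced by $RK,MK,PK$.
Thus $D_g$ is a monotone dissimilarity.

On a task, $tP$ is a distribution.
For any decomposition $Q=R+\theta M$,
\begin{align*}
  &-\E_Q[\log t]+\E_P[\Gamma^*(R/P)]+\theta\,\KL(M\Mid P)\\
  &\qquad=\E_P\big[\Gamma^*(R/P)-(R/P)\log t\big]+\theta\,\KL(M\Mid tP)
  \;\ge\;-\E_P[\Gamma(\log t)],
\end{align*}
by the Fenchel-Young inequality.
As $\Gamma$ is differentiable, equality holds exactly when $R/P=\Gamma'(\log t)=g(t)$ and $\theta M=\theta tP$.
The total mass then forces $\theta=1-\E_P[g(t)]$.
This lies in $[0,1]$, because $0\le g(t)\le1-m+mt$ and $\E_P[t]=1$.
So $(g(t)+\theta t)P$ is the unique solution.
Summing over $y$ and using $\sum_y\pi^\star_y(x)\,t(x,y)=1$ gives $\rj$.
\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:weighting}}\label{app:weighting}

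\begin{proof}
The function $H^*$ is nonnegative and lower semicontinuous, with $H^*(0)=0$.
The first paragraph of Appendix~\ref{app:profile} therefore applies to~\eqref{eq:DH}: the infimum is attained, and $D_{\sigma,H}$ is a monotone dissimilarity.

For any problem, put
\begin{equation}\label{eq:Lambda}
  \Lambda(v)=C_\sigma(v)-\E_P[v],\qquad M_v=\frac{e^{\sigma v}}{\E_P[e^{\sigma v}]}\cdot P .
\end{equation}
Then $\Lambda(v)\ge0$, with equality only for constant $v$.
For $Q=(1-\theta)P+\theta M$,
\[
  \E_Q[v]-H^*(\theta)-\frac\theta\sigma\KL(M\Mid P)
  =\E_P[v]+\theta\Lambda(v)-H^*(\theta)-\frac\theta\sigma\KL(M\Mid M_v).
\]
If $\Lambda(v)>0$, this is maximized exactly at $\theta=H'(\Lambda(v))\in(0,1]$ and $M=M_v$.
If $\Lambda(v)=0$, every maximizer has $\theta=0$ or $M=P$, so $Q=P=M_v$.
In both cases the optimal $Q$ is unique, it equals $(1-\theta)P+\theta M_v$ for some $\theta\in(0,1]$, and
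\begin{equation}\label{eq:PsiH}
  \Psi_P(v)=\E_P[v]+H(\Lambda(v)).
\end{equation}
Taking $v=\lambda^{-1}\log t$ and summing over $y$ gives~\eqref{eq:rhoH}, and hence the claim for $\lambda>\sigma$.

If $\lambda\le\sigma$, Jensen's inequality gives $\BC_{1-\sigma/\lambda}(p\Mid q)\ge1=\BC_{1-\sigma/\lambda}(p\Mid p)$.
On a task whose two inputs carry the pairs $(p,p)$ and $(p,q)$, a realized divergence would need $0\ge S(p\Mid q)$.
It would then vanish identically, which is excluded.
\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(i)}

By a \emph{law} we mean a finitely supported distribution on $(0,\infty)$ with mean one.
Write $\nu(g)=\int g\,d\nu$, and let $\cM(T)$ be the laws supported within a finite set $T$.
Any finite subset of $(0,\infty)$ with points on both sides of $1$ is the support of a law.

The \emph{law of a pair} $p,q\in\triangle^\circ(\cY)$ is the distribution of $q_Y/p_Y$ for $Y\sim p$.
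Since $L\ge3$, every law with at most three atoms is the law of a pair.
Indeed, split its atoms among the $L$ labels to get $p$, and multiply each $p_y$ by the location of its atom to get $q_y$.
We also use the fact that a polytope cut out of the nonnegative orthant by $k$ linear equations has vertices with at most $k$ nonzero coordinates.

The first lemma collects what we need from data processing.
Its statement about values is a finite case of~\cite[Theorem 2.7]{lacker}.

\begin{lemma}\label{lem:lift}
Let $wP$ be a maximizer for $(\Omega,P,v)$.
\begin{enumerate}
\item If $\phi\colon\Omega'\to\Omega$ maps $P'\in\triangle^\circ(\Omega')$ to $P$, then $\Psi_{P'}(v\circ\phi)=\Psi_P(v)$, and $(w\circ\phi)P'$ is a maximizer for $(\Omega',P',v\circ\phi)$.
\item If $v(\omega)<v(\omega')$, then $w(\omega)\le w(\omega')$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\phi$ sends $P'$ to $P$, and the kernel $\omega\mapsto P'(\,\cdot\mid\phi=\omega)$ sends $P$ to $P'$.
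Each preserves the linear term of~\eqref{eq:Psi} and does not increase $D$, so the two values agree.
The kernel sends $wP$ to $(w\circ\phi)P'$, which proves the first claim.

For the second, take the kernel that resamples the points $\omega,\omega'$ from $P(\,\cdot\mid\{\omega,\omega'\})$ and fixes all other points.
It preserves $P$.
If $w(\omega)>w(\omega')$, it moves mass of $wP$ from $\omega$ to $\omega'$.
This strictly improves the objective, a contradiction.
\qed
\end{proof}

In the next three lemmas, assume that $(D,\lambda)$ realizes $S$.

\begin{lemma}\label{lem:gmu}
For each law $\mu$ there is a nonnegative nondecreasing function $g_\mu$ on $\supp\mu$ with the following properties.
\begin{enumerate}
\item Every problem has the unique maximizer $g_\mu(t)P$, where $t=e^{\lambda(v-C_\lambda(v))}$ and $\mu$ is the distribution of $t$ under $P$.
This maximizer is continuous in $v$ and equals $\nabla\Psi_P(v)$.
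\item If $(p,q)$ and $(p',q')$ have laws $\nu,\nu'\in\cM(\supp\mu)$, then
\begin{equation}\label{eq:order}
  \nu(g_\mu)\le\nu'(g_\mu)\iff S(p\Mid q)\ge S(p'\Mid q').
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Given a problem, shift $v$ so that $v=\lambda^{-1}\log t$.
The polytope $\{N\in\triangle(\Omega):\E_N[t]=1\}$ contains $P$.
So $P=\sum_x\Px(x)N_x$ for positive weights $\Px(x)$ and vertices $N_x$, each with at most two atoms.
Choose $\pi^\star(x)\in\triangle^\circ(\cY)$ and a map $\phi(x,\cdot)\colon\cY\to\Omega$ sending $\pi^\star(x)$ to $N_x$.
Put $\pi_y(x)=\pi^\star_y(x)\,t(\phi(x,y))$.
This defines a task.
By Lemma~\ref{lem:lift}, distinct maximizers of the problem would lift to distinct solutions for the task, so the maximizer $Q_v$ is unique.

If $v_n\to v$, lower semicontinuity makes every limit point of $Q_{v_n}$ a maximizer for $v$.
Hence $Q_v$ is continuous in $v$.
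The bounds $\E_{Q_v}[u]\le\Psi_P(v+u)-\Psi_P(v)\le\E_{Q_{v+u}}[u]$ then give $Q_v=\nabla\Psi_P(v)$.

Let $g_\mu$ be the optimal density of the problem $(\supp\mu,\mu,\lambda^{-1}\log)$.
Lemma~\ref{lem:lift} shows that it is nondecreasing and, with $\phi=t$, that $Q_v=g_\mu(t)P$.

For the second property, write $\mu=\epsilon\nu+\epsilon\nu'+(1-2\epsilon)\mu''$, where $\epsilon>0$ is small enough for $\mu''$ to be a law.
Decompose $\mu''$ into laws with at most two atoms.
This gives a task in which $t$ has distribution $\mu$ and two inputs carry the pairs $(p,q)$ and $(p',q')$.
Their density ratios are $\nu(g_\mu)$ and $\nu'(g_\mu)$, so~\eqref{eq:order} follows from Definition~\ref{def:real}.
\qed
\end{proof}

Write $g\sim\tilde g$ on $T$ if $\tilde g(t)=a+bt+c\,g(t)$ on $T$ for some $a,b\in\R$ and $c>0$.
This is an equivalence relation.

\begin{lemma}\label{lem:affine}
If $T\subseteq\supp\mu\cap\supp\mu'$ is the support of a law, then $g_\mu\sim g_{\mu'}$ on $T$.
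\end{lemma}

\begin{proof}
By~\eqref{eq:order}, the maps $\nu\mapsto\nu(g_\mu)$ and $\nu\mapsto\nu(g_{\mu'})$ put the same order on the members of $\cM(T)$ with at most three atoms.
A nonempty level set $\{\nu\in\cM(T):\nu(g_\mu)=z\}$ is cut out by three linear equations, so its vertices have at most three atoms.
Therefore $\nu(g_{\mu'})$ is constant on this level set, and the constant is strictly increasing in $z$.
Both maps are affine, so $\nu(g_{\mu'})=a+c\,\nu(g_\mu)$ on $\cM(T)$ for some $a$ and $c>0$.
(If there is only one level, take $c=1$.)

As $\cM(T)$ contains a strictly positive vector, it spans the orthogonal complement of $t\mapsto t-1$ in $\R^T$.
Hence $g_{\mu'}-a-c\,g_\mu$ is a multiple of $t-1$ on $T$.
\qed
\end{proof}

\begin{lemma}\label{lem:global}
There is a profile $g$ such that $S$ is equivalent to $S_g$, and $g_\mu\sim g$ on $\supp\mu$ for every law $\mu$.
\end{lemma}

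\begin{proof}
\emph{Step 1: a common function.}
Let $\nu_0$ be the law of a pair on which $S>0$.
Put $\mu_0=(\nu_0+\delta_1)/2$ and $T_0=\supp\mu_0$.
The diagonal pairs have law $\delta_1$, and $\mu_0(g_{\mu_0})=1$.
So~\eqref{eq:order} gives
\begin{equation}\label{eq:anchor}
  \nu_0(g_{\mu_0})<1<g_{\mu_0}(1).
\end{equation}
Thus $T_0$ has points on both sides of $1$, and $1,t,g_{\mu_0}$ are linearly independent on $T_0$.

If $\supp\mu\supseteq T_0$, Lemma~\ref{lem:affine} provides $\hat g_\mu\sim g_\mu$ on $\supp\mu$ with $\hat g_\mu=g_{\mu_0}$ on $T_0$.
For two such laws, the same lemma gives $\hat g_{\mu'}=a+bt+c\,\hat g_\mu$ on their common support.
Independence on $T_0$ forces $(a,b,c)=(0,0,1)$.
The $\hat g_\mu$ are therefore restrictions of one function $G\colon(0,\infty)\to\R$.
Comparing an arbitrary law $\mu$ with $(\mu+\mu_0)/2$ shows that $g_\mu\sim G$ on $\supp\mu$.
By~\eqref{eq:order}, $S(p\Mid q)$ is a strictly decreasing function of $\sum_yp_yG(q_y/p_y)$.

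\emph{Step 2: $G$ is nonnegative and nondecreasing.}
Let $F\supseteq T_0$ be finite, let $\nu$ be a law with support $F$, and put $\mu_\epsilon=(1-\epsilon)\mu_0+\epsilon\nu$ for $0<\epsilon<1/2$.
It suffices to prove that
\begin{equation}\label{eq:limit}
  g_{\mu_\epsilon}\to G\quad\text{on }F\text{ as }\epsilon\to0 .
\end{equation}
Write $g_{\mu_\epsilon}=a_\epsilon+b_\epsilon t+c_\epsilon G$.
On $T_0$ we have $0\le g_{\mu_\epsilon}(t)\le2/\mu_0(\{t\})$.
By independence on $T_0$, the coefficients are bounded in $\epsilon$.
Hence $g_{\mu_\epsilon}$ is bounded on all of $F$.

Consider the problem on the disjoint union $T_0\sqcup F$ with $P_\epsilon=(1-\epsilon)\mu_0\oplus\epsilon\nu$ and $v=\lambda^{-1}\log t$.
Its maximizer $Q_\epsilon=g_{\mu_\epsilon}P_\epsilon$ has mass $O(\epsilon)$ on the second part.
Take the kernel from $T_0$ that stays in place with probability $1-\epsilon$ and otherwise draws a point of the second part from $\nu$.
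It sends $\mu_0$ to $P_\epsilon$.
Applying it to $g_{\mu_0}\mu_0$ gives
\[
  \Psi_{P_\epsilon}(v)\ge\Psi_{\mu_0}(v)-O(\epsilon).
\]
Next take the kernel to $T_0$ that fixes the first part and resamples the second from $\mu_0$.
It sends $P_\epsilon$ to $\mu_0$, and $Q_\epsilon$ to $\tilde Q_\epsilon=(g_{\mu_\epsilon}+O(\epsilon))\mu_0$.
Hence
\[
  \E_{\tilde Q_\epsilon}[v]-D(\tilde Q_\epsilon\Mid\mu_0)\ge\Psi_{P_\epsilon}(v)-O(\epsilon)\ge\Psi_{\mu_0}(v)-O(\epsilon).
\]
By lower semicontinuity and uniqueness, $\tilde Q_\epsilon\to g_{\mu_0}\mu_0$.
So $g_{\mu_\epsilon}\to G$ on $T_0$.
This forces $(a_\epsilon,b_\epsilon,c_\epsilon)\to(0,0,1)$, which proves~\eqref{eq:limit}.

\emph{Step 3: $G$ is continuous.}
Fix $t_*>0$.
On $\Omega=T_0\sqcup\{\omega_+,\omega_-\}$, let $t_\delta$ be the identity on $T_0$, with $t_\delta(\omega_\pm)=t_*\pm\delta$ for $|\delta|<t_*$.
Choose $P\in\triangle^\circ(\Omega)$ with $P(\omega_+)=P(\omega_-)$ and $\E_P[t_0]=1$.
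Then $\E_P[t_\delta]=1$ for all $\delta$.
The optimal density for $v=\lambda^{-1}\log t_\delta$ is $a_\delta+b_\delta t_\delta+c_\delta G(t_\delta)$ with $c_\delta>0$, and it is continuous in $\delta$ by Lemma~\ref{lem:gmu}.
Its values on $T_0$ show that the three coefficients are continuous.
Its value at $\omega_+$ then shows that $G$ is continuous at $t_*$.

\emph{Step 4: normalization.}
By~\eqref{eq:anchor}, $g=G/G(1)$ is well defined and not affine.
Since $S$ is minimal on the diagonal, $\nu(g)\le1$ for every law $\nu$ with two atoms.
That is,
\[
  \frac{g(t_2)-1}{t_2-1}\le\frac{1-g(t_1)}{1-t_1}\qquad\text{for }0<t_1<1<t_2 .
\]
Let $m$ be the supremum of the left side.
Then $m\ge0$ by monotonicity, $m\le1$ by letting $t_1\to0$, and $g(t)\le1-m+mt$ for all $t$.
So $g$ is a profile.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(i)]
The first assertion combines Lemma~\ref{lem:global} and Theorem~\ref{thm:profile}.
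For the second, we write $f$-divergences on $\triangle^\circ(\cY)$ as $\sum_yp_yf(q_y/p_y)$.
The order of the arguments does not affect this class.

Suppose a realized $S$ obeys data processing for kernels from $\cY$ to itself.
Then so does the equivalent $S_g$.
Given $t_1,t_2>0$, take a pair with $p_1=p_2=\epsilon$ and $q_i=\epsilon t_i$ for $i=1,2$.
This is possible for small $\epsilon$ since $L\ge3$.
The kernel that averages the first two labels gives $g(t_1)+g(t_2)\le2g((t_1+t_2)/2)$.
Being continuous, $g$ is concave.
So $S_g$ is the $f$-divergence with $f=1-g$, and it is bounded by one.

Conversely, let a convex $f$ with $f(1)=0$ define a bounded, nonzero $f$-divergence.
Sending $q_1\to0$, or $p_1\to0$, while the other coordinates converge to positive limits shows that $f(0+)$ and $f'(\infty)=\lim_{t\to\infty}f(t)/t$ are finite.
The function $\tilde f(t)=f(t)-f'(\infty)(t-1)$ gives the same divergence and is convex and nonincreasing.
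It has $0<\tilde f(0+)<\infty$, as $\tilde f(0+)=0$ would force $\tilde f\equiv0$.
Then $g=1-\tilde f/\tilde f(0+)$ is concave, nonnegative, nondecreasing and non-affine, with $g(1)=1$.
Any supergradient of $g$ at $1$ lies in $[0,1]$.
So $g$ is a profile, and $S_g$ is a positive multiple of the given divergence.
\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(ii)}

We use the theorem of Anselone and Korevaar~\cite{ak}: an $n$-dimensional translation invariant space of continuous real functions on $\R$ is the solution space of a homogeneous linear differential equation of order $n$ with constant real coefficients.
We also use an elementary fact.
If a function agrees on every finite set with some member of a finite-dimensional function space $V$, then it belongs to $V$.
To see this, use the supersets of a finite set on which restriction from $V$ is injective.

\begin{lemma}\label{lem:translate}
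Let $g$ be a profile, $\lambda>0$, and $\gamma(s)=g(e^{\lambda s})$.
Let $W$ be $\spn\{1,e^{\lambda s}\}$, or $\spn\{1,e^{\lambda s},e^{\lambda's}\}$ with $\lambda'>\lambda$.
Then $\gamma\notin W$.
If $W+\R\gamma$ is translation invariant, then $\gamma(s)=a+be^{\lambda s}+ce^{\sigma s}$ with $0<\sigma<\lambda$ and $c>0$.
\end{lemma}

\begin{proof}
We have $0\le\gamma(s)\le1+e^{\lambda s}$.
If $\gamma\in W$, this bound rules out an $e^{\lambda's}$ term, so $g$ would be affine.

Now suppose $W+\R\gamma$ is translation invariant.
The characteristic roots of its differential equation are the exponents of $W$ and one further root $\sigma$, which must be real.
So $\gamma\in W+c\,\xi$ for some $c\ne0$.
Here $\xi(s)=se^{\sigma s}$ if $\sigma$ is an exponent of $W$, and $\xi(s)=e^{\sigma s}$ otherwise.

Boundedness of $\gamma$ as $s\to-\infty$ gives $\sigma>0$.
If $\sigma\ge\lambda$, then $\xi$ and $e^{\lambda's}$ outgrow $e^{\lambda s}$ at different rates as $s\to\infty$, contradicting the bound on $\gamma$.
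So $\sigma<\lambda$, and the bound again rules out an $e^{\lambda's}$ term.
Finally, $c<0$ would make $g(t)=a+bt+ct^{\sigma/\lambda}$ strictly convex.
This is impossible, as $g$ lies below a line through $(1,g(1))$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(ii)]
Theorem~\ref{thm:weighting} gives (b)$\Rightarrow$(c), and (c)$\Rightarrow$(a) is immediate.
Assume (a), with $\lambda_1<\lambda_2$.
Let $g_1,g_2$ be the profiles from Lemma~\ref{lem:global}, and put $\gamma_i(s)=g_i(e^{\lambda_is})$.
By Lemmas~\ref{lem:gmu} and~\ref{lem:global}, the optimal density $w_v$ of any problem has two representations,
\begin{equation}\label{eq:two}
  w_v=a_i+b_ie^{\lambda_iv}+c_i\,\gamma_i\big(v-C_{\lambda_i}(v)\big),\qquad c_i>0,\quad i=1,2,
\end{equation}
where the scalars $a_i,b_i,c_i$ depend on the problem.

\emph{Step 1: the profiles are sums of powers.}
Let $W=\spn\{1,e^{\lambda_1s},e^{\lambda_2s}\}$.
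Fix $\delta>0$ and a finite $F\subset\R$.
The laws whose support contains $e^{\lambda_1F}$ form a convex set.
On it, the linear functional $\mu\mapsto\mu(t^{\lambda_2/\lambda_1})$ has infimum $1$ and supremum $\infty$, so it takes the value $e^{\lambda_2\delta}$.
Setting $v=\lambda_1^{-1}\log t$ gives a problem with $C_{\lambda_1}(v)=0$ and $C_{\lambda_2}(v)=\delta$, in which $v$ takes every value in $F$.
By~\eqref{eq:two}, $\gamma_1$ agrees on $F$ with a member of $W+\R\gamma_2(\cdot-\delta)$.
Since $F$ is arbitrary,
\[
  \gamma_1(\cdot+\delta)\in V:=W+\R\gamma_2\qquad\text{for all }\delta>0 .
\]
Letting $\delta\to0$ gives $\gamma_1\in V$.
As $\gamma_1\notin W$, we have $V=W+\R\gamma_1$.
Each positive translation maps the finite-dimensional space $V$ injectively into itself, hence onto itself.
So $V$ is translation invariant.
By Lemma~\ref{lem:translate} and~\eqref{eq:two}, there is a $\sigma\in(0,\lambda_1)$ such that, for every problem,
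\begin{equation}\label{eq:three}
  w_v=a+be^{\lambda_1v}+ce^{\sigma v},\qquad c>0 .
\end{equation}
Moreover, since $\gamma_2\in V\setminus W$, there are fixed constants with
\[
  \gamma_2(s)=k_0+k_1e^{\lambda_1s}+k_2e^{\lambda_2s}+ke^{\sigma s},\qquad k\ne0 .
\]

\emph{Step 2: the coefficient $b$ vanishes.}
A nontrivial combination of four real exponentials with distinct exponents has at most three real zeros.
So if $v$ takes at least four values, the vectors $1,e^{\sigma v},e^{\lambda_1v},e^{\lambda_2v}$ are linearly independent.
Comparing~\eqref{eq:three} with~\eqref{eq:two} for $i=2$ then gives
\begin{equation}\label{eq:ratio}
  \frac bc=\frac{k_1}{k}\,\big(\E_P[e^{\lambda_2v}]\big)^{-(\lambda_1-\sigma)/\lambda_2}.
\end{equation}
Fix $P$ on four points.
Near an injective $v$, the same independence shows that
\[
  (u_0,u_1,u_2,u_3)=\big(\E_P[v],\,\E_P[e^{\sigma v}],\,\E_P[e^{\lambda_1v}],\,\E_P[e^{\lambda_2v}]\big)
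\]
are local coordinates.
Since $\nabla\Psi_P(v)=w_vP$, equation~\eqref{eq:three} reads
\[
  d\Psi_P=a\,du_0+\frac c\sigma\,du_1+\frac b{\lambda_1}\,du_2 .
\]
On a small coordinate box, $\Psi_P$ therefore does not depend on $u_3$.
Neither do its partial derivatives, nor the ratio $b/c$.
By~\eqref{eq:ratio}, this forces $k_1=0$.
Hence $b=0$ in every problem where $v$ takes at least four values.

\emph{Step 3: the value function.}
Define $\Lambda$ and $M_v$ by~\eqref{eq:Lambda}, so that $\nabla\Lambda(v)=M_v-P$.
Let $|\Omega|\ge4$.
For injective $v$, Step 2 and $\E_P[w_v]=1$ give
\begin{equation}\label{eq:parallel}
  \nabla\Psi_P(v)-P=\theta(v)\,\nabla\Lambda(v),\qquad\theta(v)=c\,\E_P[e^{\sigma v}]>0 .
\end{equation}
By continuity, the left side is a multiple of $\nabla\Lambda(v)\ne0$ at every nonconstant $v$.

For nonconstant $v$, the map $s\mapsto\Lambda(sv)$ increases from $0$ to $\infty$ on $[0,\infty)$, with positive derivative for $s>0$.
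So, within the hyperplane $\E_P[v]=0$, each positive level set of $\Lambda$ meets every ray once and transversally.
It is thus a smooth sphere of dimension $|\Omega|-2$, which is connected.
The derivative of $\Psi_P$ along this sphere is zero, so $\Psi_P$ is constant on it.
It follows that $\Psi_P(v)=\E_P[v]+H_P(\Lambda(v))$ for a function $H_P$ with $H_P(0)=0$.
Restricting to the ray through an injective $v$ and using~\eqref{eq:parallel}, we see that $H_P$ is continuous on $[0,\infty)$ and has a positive derivative on $(0,\infty)$.

Any two finite probability spaces are images of their product.
By Lemma~\ref{lem:lift}, $H_P=H$ therefore does not depend on $(\Omega,P)$, and the formula extends to $|\Omega|<4$.
So~\eqref{eq:PsiH} holds for every problem.

\emph{Step 4: $H$ is a weighting.}
Take $P_n=(1/n,1-1/n)$ and $v_{n,z}=(-nz,0)$ for $z\ge0$.
Then $\Lambda(v_{n,z})\to z$ as $n\to\infty$.
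Each function $z\mapsto H(\Lambda(v_{n,z}))=\Psi_{P_n}(v_{n,z})+z$ is convex and at most $z$.
In the limit, $H$ is convex and $H(z)\le z$.
Together these give $H'\le1$.

\emph{Step 5: recovering $D$.}
By Step 3 and Appendix~\ref{app:weighting}, $D$ and $D_{\sigma,H}$ have the same differentiable value function $\Psi_P$.
It remains to see that this function determines the dissimilarity.
We have $D(\cdot\Mid P)\ge\Psi_P^*$, the convex conjugate, with equality at every maximizer $\nabla\Psi_P(v)$.
These gradients cover the relative interior of the domain of $\Psi_P^*$, because $\Psi_P^*$ has a subgradient at each such point~\cite[Theorems 23.4 and 23.5]{rock}.
Any other $Q$ in the domain is the limit of points $Q_n$ on a segment from the relative interior.
Lower semicontinuity of $D$ and convexity of $\Psi_P^*$ give
\[
  D(Q\Mid P)\le\liminf_n D(Q_n\Mid P)=\liminf_n\Psi_P^*(Q_n)\le\Psi_P^*(Q).
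\]
So $D(\cdot\Mid P)=\Psi_P^*$ on $\triangle(\Omega)$.
The same argument applies to $D_{\sigma,H}$, which proves (b).
\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(iii)}

\begin{proof}
Let $D(Q\Mid P)=\E_P[\varphi(Q/P)]$, with $\varphi=\infty$ on the negative half-line.
Take $G,g,\nu_0,\mu_0,T_0$ from the proof of Lemma~\ref{lem:global}.
By~\eqref{eq:anchor}, $G(t_-)<1<G(1)$ for some $t_-\in T_0$, and $t_-<1$ by monotonicity.
The maximizer $G\mu_0$ has finite dissimilarity, so $\varphi$ is finite near $1$.
After subtracting a multiple of $z-1$ from $\varphi(z)$, we may assume $0\in\partial\varphi(1)$.
By the Lagrange multiplier rule, a probability density $w$ is optimal for a problem if and only if, for some $\zeta\in\R$,
\begin{equation}\label{eq:kkt}
  v(\omega)-\zeta\in\partial\varphi(w(\omega))\qquad\text{for all }\omega .
\end{equation}

Fix a finite $F\supseteq T_0$ and apply this to the densities $g_{\mu_\epsilon}$ in~\eqref{eq:limit}.
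For small $\epsilon$ we have $g_{\mu_\epsilon}(t_-)<1<g_{\mu_\epsilon}(1)$.
Monotonicity of $\partial\varphi$ then puts the multiplier in $I=[\lambda^{-1}\log t_-,0]$.
As $\partial\varphi$ has a closed graph, the set
\[
  \big\{\zeta\in I:\lambda^{-1}\log t-\zeta\in\partial\varphi(G(t))\text{ for all }t\in F\big\}
\]
is nonempty and compact.
These sets have the finite intersection property as $F$ varies.
So a single $\zeta_0$ satisfies $\lambda^{-1}\log t-\zeta_0\in\partial\varphi(G(t))$ for all $t>0$.

Put $G_k(t)=G(kt)$.
For $k$ close to $1$, continuity and~\eqref{eq:anchor} give $\nu_0(G_k)<1<\delta_1(G_k)$.
Fix such a $k$ and any finite $F\supseteq T_0$.
By mixing $\nu_0$, $\delta_1$ and a small multiple of a law with support $F$, we obtain a law $\mu$ with support $F$ and $\mu(G_k)=1$.
The density $G_k$ satisfies~\eqref{eq:kkt} for $(F,\mu,\lambda^{-1}\log)$, with $\zeta=\zeta_0-\lambda^{-1}\log k$.
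Hence $G_k=g_\mu\sim G$ on $F$.
As $F$ is arbitrary, $G_k\in\spn\{1,t,G\}$.

Thus $\spn\{1,e^{\lambda s},g(e^{\lambda s})\}$ is invariant under small translations, and so under all translations.
By Lemma~\ref{lem:translate}, $g(t)=a+bt+ct^{\sigma/\lambda}$ with $c>0$ and $0<\sigma<\lambda$.
Therefore $S_g=c\,(1-\BC_{1-\sigma/\lambda})$, which is equivalent to $\Bh_{1-\sigma/\lambda}$.
\qed
\end{proof}

\section{Proof of Corollary~\ref{cor:chow}}

\begin{proof}
Let $\epsilon\in(0,1)$.
Since $g$ is nonnegative and nondecreasing, $1-g(t)\le1-g(1-\epsilon)+\max\{1-t,0\}/\epsilon$ for all $t>0$.
Averaging over $t=q_y/p_y$ with weights $p_y$ gives
\begin{equation}\label{eq:tv}
  S_g(p\Mid q)\le1-g(1-\epsilon)+\TV(p,q)/\epsilon .
\end{equation}
Choose $\epsilon$ with $1-g(1-\epsilon)\le\kappa/2$.
Then $S_g\ge\kappa$ implies $\TV\ge\epsilon\kappa/2$, and Pinsker's inequality $\KL\ge2\,\TV^2$ allows $c=\epsilon^2\kappa^2/2$.
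If $g$ is concave, then $g(t)\ge\min\{1,t\}$, so $S_g\le\TV$ and $c=2\kappa^2$ works.

Next, let $p_1=1/n$ and $q_1=e^{-n^2}/n$, with the remaining mass of each spread evenly over the other labels.
As $n\to\infty$, $\TV(p,q)\to0$ while $\KL(p\Mid q)\to\infty$.
By~\eqref{eq:tv}, $S_g(p\Mid q)\to0$.
So the opposite inequality fails for every $c$.
For large $n$, these pairs have larger $\KL$ but smaller $S_g$ than a fixed pair with $S_g>0$.
Hence $\KL$ is not equivalent to any $S_g$, and by Theorem~\ref{thm:main}(i) it is not realized.
\qed
\end{proof}

\end{document}
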